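# Arbitrage Along the Ridge Regularization Path: Nearly Tight Limits for Model-based Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model-based pricing framework of Chen, Koutris and Kumar, a broker sells a trained model with Gaussian noise added. For one model, prices are arbitrage-free exactly when they are monotone and subadditive in the precision. We determine how far this guarantee extends when the buyer also chooses the regularization parameter $\mu$ of ridge regression. Our error measure is mean squared parameter error, bias included, in the worst case over datasets with bounded label norm. Our attacks work in every dimension. Our lower bounds hold against all adaptive buyers once the dimension is at least polylogarithmic in the affordable precision.

Monotonicity and subadditivity of each price curve can leave polynomially large arbitrage. If all models with $\mu\ge\mu_1$ cost $x^\gamma$ at normalized precision $x$, then a model with $\mu<\mu_1$ can be assembled for $O(x^{\gamma/\omega}\log^2x)$, where $\omega=\frac2\pi\arcsin\sqrt{\mu/\mu_1}$. This exponent is tight: wherever $\gamma/\omega\le1$, the broker can charge $x^{\gamma/\omega}$ and face only constant-factor arbitrage. More generally, when affordable precision grows at most polynomially with the budget, we characterize arbitrage-freeness up to polylogarithmic factors through bounded analytic functions. Finally, prices $x^{\gamma(\mu)}$, with $\gamma\in(0,1]$ continuous on a compact interval, avoid polynomial arbitrage if and only if $1/\gamma$ is a Green potential of the slit plane.

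## 1 Introduction

A data market can sell trained machine learning (ML) models in place of raw data. Chen, Koutris and Kumar [1] formalized this idea as *model-based pricing* (MBP). The broker trains a model once and sells copies perturbed by Gaussian noise. Their main theorem says that no buyer can profit from an unbiased combination of copies if and only if the price is monotone and subadditive in the inverse variance.

That theorem fixes the training objective. The market described in [1], however, lets the buyer choose the objective, which may include a penalty $\mu\|h\|^2$. Support for model selection is listed there as future work. The most basic form of model selection is the choice of $\mu$.

***Pricing the Regularization Path.*** Suppose that the broker posts one price curve for each $\mu$, and that every curve passes the test of [1]. Buyers value some choices of $\mu$ more than others, so the broker would like the curves to differ. We ask how different they can be.

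***Challenges.*** A ridge regression model is an analytic function of $\mu$. Exact models on any interval of parameters therefore determine all the others, however distant. On the other hand, analytic continuation amplifies noise. To find the resulting constraint on prices, we must optimize over which models the buyer purchases, at which precisions, and how they are combined. A matching lower bound must cover buyers who see entire parameter vectors, process them nonlinearly, and adapt their purchases.

***Our Solution.*** We reduce both sides to one extremal problem. Among analytic functions on $\mathbb C\setminus(-\infty,0]$ that are bounded by one and stay below the noise level the buyer can afford, take the one that is largest at the target parameter. Its optimality conditions give a linear attack with few purchases. Its boundary values give a family of datasets on which no buyer does substantially better.

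***Summary of Contributions.*** The first three results concern ridge regression under worst-case mean squared parameter error with bounded labels. Guarantees for the broker need dimension at least polylogarithmic in the affordable precision.

- For prices linear in the precision, with rates bounded away from zero, we find the least error attainable with a given budget, up to an absolute constant (Theorem 5). For monotone subadditive curves under which affordable precision is polynomial in the budget, we characterize arbitrage up to polylogarithmic factors (Theorem 6 and Corollary 6.1).
- We construct a price list whose exponent rises as steeply as possible when $\mu$ decreases below a range of cheap models. It admits only constant-factor arbitrage. With the cheap prices held fixed, none of its exponents can be raised (Theorem 8).
- For power-law prices with continuous exponents on a compact interval, we characterize exactly which ones avoid polynomial arbitrage (Theorem 9). An exponent that peaks with a corner always fails, however small the peak.
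- We show that this long-range arbitrage does not carry over to the hinge-loss SVM (Proposition 1).

***Outline.*** Section 2 discusses related work, and Section 3 defines the market. Section 4 gives the attack and the lower bound. Section 5 applies them to prices, and Section 6 concludes. Longer proofs appear in Appendix A.

## 2 Related Work

***Pricing Queries and Models.*** Arbitrage-free pricing has been studied for relational queries [2] and for noisy linear queries [3]. The closest work to ours is MBP [1]. Dealer [4] creates model versions through differential privacy. Wu et al. [5] unify the conditions for queries and models through the Blackwell order, and study the complexity of revenue maximization for general information products. The explicit conditions for models in these papers concern a single scale of noise. We know of no earlier characterization for a menu of regularization parameters.

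***Stable Analytic Continuation.*** Continuation of a bounded analytic function from noisy values is known to obey a power law. Demanet and Townsend [6], Trefethen [7], and Grabovsky and Hovsepyan [8] give sharp exponents in several geometries. Lemma 7 is a computation of this classical kind, and its extremal function is an analogue of the Chebyshev polynomial used in [6]. Extrapolating Tikhonov solutions in the regularization parameter is also an established numerical method [9]. Our contribution is a two-sided reduction from the market to such an extremal problem. It allows arbitrary menus, nonuniform prices and adaptive buyers.

***Optimal Recovery and Design.*** Duality between recovery formulas and extremal functions is the basis of optimal recovery [10, 11]. Donoho [12] developed it for estimating linear functionals in Gaussian noise. We split a linear budget by Elfving's rule [13], and our lower bound uses Assouad's method [14]. The standard facts we use about analytic functions and potentials can be found in [15, 16].

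## 3 Pricing Framework with Model Selection

### 3.1 Market Setup

***Seller.*** The seller holds a dataset $D=(X,y)$ with $X\in\mathbb R^{n\times d}$ and $\|y\|\le1$. Neither $n$ nor the features are otherwise restricted. For $\mu>0$, let $h_\mu(D)$ minimize $\|y-Xh\|^2+\mu\|h\|^2$. If $X=\sum_l\sigma_l\mathbf u_l\mathbf v_l^T$ is a singular value decomposition, the *normalized model* is

$$F_D(\mu):=2\sqrt\mu\,h_\mu(D)=\sum_l k_{\sigma_l}(\mu)\langle\mathbf u_l,y\rangle\mathbf v_l,\qquad k_\sigma(\mu):=\frac{2\sigma\sqrt\mu}{\sigma^2+\mu}.\tag{1}$$

Since $0\le k_\sigma\le1$, we have $\|F_D(\mu)\|\le1$.

***Broker.*** The broker offers a menu $S\subseteq(0,\infty)$. A purchase of version $(\mu,x)$, with $\mu\in S$ and *precision* $x>0$, returns

$$Y=F_D(\mu)+\mathcal N\big(0,\mathbf I_d/(xd)\big),$$

with fresh noise each time. Its mean squared error is $1/x$. This is the Gaussian mechanism of [1] with noise parameter $\delta=1/(4\mu x)$. The price $p(\mu,x)\ge0$ does not depend on $D$.

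**Definition 1.** *For a budget $P>0$, the* affordable precision *is $x_P(\mu)=\sup\{x:p(\mu,x)\le P\}$, with $\sup\emptyset=0$. Let $\bar x(P)=\max\{1,\sup_{\mu\in S}x_P(\mu)\}$. A price list is* admissible *if each $p(\mu,\cdot)$ is nondecreasing and subadditive, and $\bar x(P)<\infty$ for every $P$.*

***Buyer.*** The buyer wants $F_D(\mu_0)$ and learns about $D$ only through purchases. A *strategy* makes finitely many purchases, possibly adaptively and at random, and outputs an estimate $\hat F$. It has budget $P$ if it spends at most $P$ on every run. Define

$$R_d(\mu_0,P)=\inf_{\text{strategies with budget }P}\ \sup_D\ \mathbb E\|\hat F-F_D(\mu_0)\|^2,\qquad R=\sup_d R_d .$$

Thus $R$ is the error that a buyer can guarantee in every dimension.

### 3.2 Measuring Arbitrage

**Definition 2.** *The* arbitrage factor *at budget $P$ is*

$$\alpha(P)=\frac1P\sup_{\mu\in S}\ p\big(\mu,1/R(\mu,P)\big).$$

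This compares the list price of the accuracy that a buyer can reach with the amount she pays to reach it.

Unlike [1], we do not require the combination to be unbiased. We count its bias as part of its error. This is also why we measure arbitrage by a factor: multiplying a single purchase by $x/(1+x)$ already reduces its worst-case error to $1/(1+x)$.

**Lemma 1.** *Suppose that $|k_\sigma(\mu_0)-\sum_ta_tk_\sigma(t)|\le b$ for all $\sigma>0$. If $Y_t$ is a purchase of $(t,x_t)$, then for every $D$,*

$$\mathbb E\Big\|\sum_ta_tY_t-F_D(\mu_0)\Big\|^2\le b^2+\sum_t a_t^2/x_t .$$

*Proof.* By (1), the bias has norm at most $b\|y\|$. The noise vectors are independent and centered. □

**Example 1.** *Give weight $5/9$ to each of $\mu_0/4$ and $4\mu_0$. With $k=k_\sigma(\mu_0)$, the difference in Lemma 1 equals $k(81k^2-56)/(9(16+9k^2))$. Its absolute value is at most $1/9$, because*

$$16+9k^2\pm k(81k^2-56)=(9k\mp4)^2(1\pm k)\ge0.$$

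*So two purchases of precision $25$ give precision $27$ at $\mu_0$, regardless of the price posted for $\mu_0$.*

## 4 Combining Models Along the Path

Let $\Omega=\mathbb C\setminus(-\infty,0]$. Let $\mathcal A$ be the set of analytic functions on $\Omega$ that have modulus at most one and are real on $(0,\infty)$. This set is convex, and by Montel's theorem it is compact under locally uniform convergence.

Throughout this section, fix a menu $S$, a target $\mu_0>0$, and *noise levels* $\varepsilon:S\to(0,\infty)$ with $\varepsilon_*:=\min\{1,\inf_S\varepsilon\}>0$. Define

$$M=\max\{f(\mu_0):f\in\mathcal A,\ |f|\le\varepsilon\text{ on }S\}.\tag{2}$$

A constant function shows that $M\ge\varepsilon_*$. We also set

$$r=\lceil10+\log_2(1/\varepsilon_*)\rceil,\qquad N=4r^2,\qquad \theta(\mu)=\tfrac12\ln(\mu/\mu_0).$$

### 4.1 The Attack

The key property is that every $k_\sigma$ has positive real part on $\Omega$. Indeed, $1/k_\sigma=\frac12(\sigma/\sqrt\mu+\sqrt\mu/\sigma)$ and $\operatorname{Re}\sqrt\mu>0$. We can therefore use $k_\sigma$ to perturb the maximizer of (2) without leaving $\mathcal A$.

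**Lemma 2.** *If $S$ is finite, there are real coefficients $(a_t)_{t\in S}$ such that*

$$\Big|k_\sigma(\mu_0)-\sum_ta_tk_\sigma(t)\Big|\le2M\quad\text{for all }\sigma>0,\qquad \sum_t|a_t|\,\varepsilon(t)\cosh\theta(t)\le2M.$$

*Proof.* Let $f$ attain (2). This is a convex program with finitely many inequality constraints, and the zero function satisfies them strictly. Lagrange duality gives real numbers $c_t$ such that $f$ maximizes

$$L(g)=g(\mu_0)-\sum_tc_tg(t)$$

over all of $\mathcal A$. Complementary slackness gives $c_tf(t)=|c_t|\varepsilon(t)$.

Let $\kappa$ be analytic on $\Omega$ and real on $(0,\infty)$, with $\operatorname{Re}\kappa\ge0$. We claim that $L(\kappa(1-f)^2)\le0$. This is trivial if $f\equiv1$. Otherwise $f$ omits the value $1$, and for $\tau>0$ we define $f_\tau$ by

$$\frac1{1-f_\tau}=\frac1{1-f}+\tau\kappa .$$

For $z\ne1$, the condition $|z|\le1$ is equivalent to $\operatorname{Re}\frac1{1-z}\ge\frac12$. Hence $f_\tau\in\mathcal A$. At each point, $f_\tau=f+\tau\kappa(1-f)^2+O(\tau^2)$, so the claim follows from $L(f_\tau)\le L(f)$.

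Since $-f$ maximizes $-L$, the same argument gives $L(\kappa(1+f)^2)\ge0$. Together, the two inequalities say that

$$\big|L(\kappa(1+f^2))\big|\le2L(\kappa f)=2\Big(M\kappa(\mu_0)-\sum_t|c_t|\varepsilon(t)\kappa(t)\Big).\tag{3}$$

Set $a_t=c_t(1+f(t)^2)/(1+M^2)$. For $\kappa=k_\sigma$, the left side of (3) is $(1+M^2)\,|k_\sigma(\mu_0)-\sum_ta_tk_\sigma(t)|$, and the right side is at most $2M$. This proves the first bound.

For $\kappa=\cosh\theta=1/k_{\sqrt{\mu_0}}$, nonnegativity of the right side gives $\sum_t|c_t|\varepsilon(t)\cosh\theta(t)\le M$. The second bound follows from $|a_t|\le2|c_t|$. □

Subadditive prices can make many small purchases expensive. The next lemma shows that few purchases suffice on any menu.

**Lemma 3.** *For any $S$, there are real coefficients $a_t$, supported on at most $N$ points of $S$, such that*

$$\sup_{\sigma>0}\Big|k_\sigma(\mu_0)-\sum_ta_tk_\sigma(t)\Big|\le2.1M,\qquad\sum_t|a_t|\varepsilon(t)\le2.1M.$$

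### 4.2 The Lower Bound

**Lemma 4.** *Let $d\ge2N$. Suppose that the purchases $(\mu_i,x_i)$ of a strategy satisfy $\sum_ix_i\varepsilon(\mu_i)^2\le1$ on every run. Then its mean squared error at $\mu_0$ is at least $M^2/20$ on some dataset.*

The proof converts the maximizer of (2) into singular values and labels. It then hides the resulting function of $\mu$ in an unknown direction of $\mathbb R^d$. For linear prices, the two lemmas match up to a constant.

**Theorem 5.** *Let $p(\mu,x)=c(\mu)x$ with $\inf_Sc>0$, and define $M$ and $N$ using $\varepsilon=\sqrt{c/P}$. Then $R_d(\mu_0,P)\le9M^2$ for all $d$, and $R_d(\mu_0,P)\ge M^2/20$ for $d\ge2N$.*

*Proof.* The budget constraint is $\sum_ix_i\varepsilon(\mu_i)^2\le1$, so the lower bound is Lemma 4.

For the upper bound, take the coefficients of Lemma 3 and let $A=\sum_t|a_t|\varepsilon(t)$. For each $a_t\neq0$, buy precision $x_t=|a_t|/(A\varepsilon(t))$. This meets the budget, and $\sum_ta_t^2/x_t=A^2$. By Lemma 1, the error is at most $2(2.1M)^2\le9M^2$. □

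## 5 Limits on Arbitrage-Free Prices

### 5.1 General Price Lists

**Definition 3.** *The* analytic closure *of the affordable precision is*

$$\hat x_P(\mu)=\min\{f(\mu)^{-2}:f\in\mathcal A,\ x_Pf^2\le1\text{ on }S\}.$$

*We write $\beta(P)=\frac1P\sup_{\mu\in S}p(\mu,\hat x_P(\mu))$ and $N(P)=4\lceil10+\frac12\log_2\bar x(P)\rceil^2$.*

The closure is at least $x_P$ on $S$. Up to the factors in the next theorem, it is the precision that the budget actually buys.

**Theorem 6.** *For every admissible price list, target $\mu_0>0$ and budget $P>0$:*

1. *In every dimension, a linear combination of at most $N(P)$ nonadaptive purchases, each costing at most $P$, has error at most $9/\hat x_P(\mu_0)$ on every dataset.*
2. *If $d\ge2N(P)$, then $R_d(\mu_0,P/2)\ge1/(20\,\hat x_P(\mu_0))$.*

*Proof.* Use the menu $\{\mu\in S:x_P(\mu)>0\}$ and noise levels $\varepsilon=x_P^{-1/2}$. Then $M^2=1/\hat x_P(\mu_0)$ and $N=N(P)$.

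For part 1, buy each point $t$ from Lemma 3 at precision $0.99\,x_P(t)$. By monotonicity, each purchase costs at most $P$. By Lemma 1, the error is at most $(2.1M)^2(1+1/0.99)\le9M^2$.

For part 2, we use repeated purchases, as in the proof of [1, Lemma 9]. Consider a version $(\mu,x)$ with price $q\le P/2$. We have $q>0$, since otherwise subadditivity would make $x_P(\mu)$ infinite. Let $j=\lfloor P/q\rfloor\ge P/(2q)$. Subadditivity gives $p(\mu,jx)\le P$, and so

$$x/x_P(\mu)\le1/j\le2q/P.$$

A strategy with budget $P/2$ therefore satisfies the hypothesis of Lemma 4. □

**Corollary 6.1.** *Every admissible price list satisfies*

$$\alpha(P/2)\le40\,\beta(P),\qquad\beta(P)\le9N(P)\,\alpha\big(N(P)P\big).$$

*In particular, if $\bar x(P)\le P^{O(1)}$ as $P\to\infty$, then $\alpha$ grows at most polylogarithmically if and only if $\beta$ does.*

*Proof.* Apply Theorem 6 and the inequality $p(\mu,jx)\le jp(\mu,x)$, with $j=20$ and $j=9$. Under the growth assumption, $N(P)=O(\log^2P)$. □

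For a menu with one model, $\hat x_P=\max\{1,x_P\}$ on $S$. Then $\beta(P)\le2$ as soon as precision $1$ is affordable. In that case, the conditions of [1] remain sufficient up to a constant factor.

### 5.2 The Steepest Price List

We next solve (2) when the cheap models are the strongly regularized ones. Fix $\mu_1>0$ and let

$$\omega(\mu)=\frac2\pi\arcsin\sqrt{\min\{1,\mu/\mu_1\}}.$$

**Lemma 7.** *Let $0<\varepsilon\le1$. Every $f\in\mathcal A$ with $|f|\le\varepsilon$ on $[\mu_1,\infty)$ satisfies $|f|\le\varepsilon^{\omega}$ on $(0,\infty)$. One such function also satisfies $f\ge\varepsilon^\omega/2$ on $(0,\mu_1]$.*

With Theorem 5, this gives an exchange rate between models. If a total precision $T\ge1$ is distributed optimally over $[\mu_1,\infty)$, the error $R$ at $\mu_0<\mu_1$ lies between $T^{-\omega(\mu_0)}/80$ and $9\,T^{-\omega(\mu_0)}$. For prices, we obtain the following.

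**Theorem 8.** *Fix $\gamma\in(0,1)$.*

1. *Suppose that every $\mu\ge\mu_1$ is offered at price at most $x^\gamma$. For any $\mu_0>0$ and $x\ge2$, in every dimension, a buyer can reach error $1/x$ at $\mu_0$ for $O(x^{\gamma/\omega(\mu_0)}\log^2x)$. The implied constant depends only on $\gamma$ and $\mu_0/\mu_1$.*
2. *On the menu $S=[\mu_1\sin^2(\pi\gamma/2),\infty)$, the price list $p(\mu,x)=x^{\gamma/\omega(\mu)}$ is admissible and satisfies $\alpha(P)\le160$ for all $P\ge1/2$.*

*Proof.* For part 1, consider the list $x^\gamma$ on $[\mu_1,\infty)$. For $P\ge1$, Lemma 7 gives $\hat x_P(\mu_0)\ge P^{\omega(\mu_0)/\gamma}$. Apply Theorem 6 with $P=(9x)^{\gamma/\omega(\mu_0)}$.

For part 2, the exponents lie in $[\gamma,1]$, so the list is admissible. Here $x_P=P^{\omega/\gamma}$. Let $P\ge1$ and $\varepsilon=P^{-1/(2\gamma)}$. By Lemma 7, every $f\in\mathcal A$ with $|f|\le\varepsilon$ on $[\mu_1,\infty)$ satisfies $x_Pf^2\le1$ on all of $S$.

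For $\mu\le\mu_1$, use the function supplied by Lemma 7. For $\mu>\mu_1$, use the constant $\varepsilon$. These give $\hat x_P\le4x_P$ on $S$, so $\beta(P)\le4$. Corollary 6.1 completes the proof. □

**Example 2.** *Let the models with $\mu\ge\mu_1$ cost $x^{1/4}$, and add one premium model at $\mu_1/2$, where $\omega=1/2$. Pricing it at $x$ passes the test of [1], yet a buyer can assemble it for $O(\sqrt x\log^2x)$. Pricing it at $\sqrt x$ leaves only a constant arbitrage factor.*

### 5.3 Power-Law Prices

For $t>0$, the Green function of $\Omega$ with pole $t$ is

$$G(\mu,t)=\ln\left|\frac{\sqrt\mu+\sqrt t}{\sqrt\mu-\sqrt t}\right|.$$

**Theorem 9.** *Let the menu be a nondegenerate compact interval $J\subset(0,\infty)$. Let $p(\mu,x)=x^{\gamma(\mu)}$, where $\gamma:J\to(0,1]$ is continuous. If some finite positive measure $\nu$ on $J$ satisfies*

$$\frac1{\gamma(\mu)}=\int_JG(\mu,t)\,d\nu(t)\qquad\text{for all }\mu\in J,\tag{4}$$

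*then $\alpha(P)\le P^{o(1)}$. Otherwise, there is $c>0$ such that $\alpha(P)\ge P^c$ for all sufficiently large $P$.*

Every individual curve in Theorem 9 is monotone and subadditive. Condition (4) is therefore precisely what model selection adds at the level of exponents. It can fail under arbitrarily small perturbations of a constant exponent.

**Corollary 9.1.** *In the setting of Theorem 9, suppose that $\gamma(\mu)\le\gamma(\mu^*)-b|\mu-\mu^*|$ near an interior point $\mu^*$, for some $b>0$. Then $\alpha(P)\ge P^c$ for some $c>0$ and all sufficiently large $P$.*

### 5.4 The Hinge Loss

The menu of [1] also includes the linear SVM. We use its standard objective $\sum_i\max\{0,1-y_i\langle h,\mathbf x_i\rangle\}+\mu\|h\|^2$. Here, even exact copies of all models outside a small window do not determine the models inside it.

**Proposition 1.** *For any $0<\mu'<\mu_0<\mu''$, there are two one-dimensional datasets of the same size whose SVM models agree for all $\mu\notin(\mu',\mu'')$ and differ at $\mu_0$.*

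## 6 Conclusion and Future Work

Once buyers may choose the regularization parameter of ridge regression, monotonicity and subadditivity no longer control arbitrage. Affordable precision must also be compatible with analytic continuation. We expressed this constraint as an extremal problem, and used it to find the steepest safe exponents and to characterize power-law prices.

Several questions remain open. We do not know how much of the $\log^2$ factor in Theorem 6 is necessary. Our guarantees for the broker are worst-case over datasets and require $d\ge2N$, so a buyer may do better in lower dimension or with prior knowledge of the features. The exchange rate for logistic regression is unknown. Finally, condition (4) is linear in $1/\gamma$, which may help with revenue optimization over an entire path.

## References

[1] L. Chen, P. Koutris, A. Kumar. Model-based pricing for machine learning in a data marketplace. arXiv:1805.11450, 2018.

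[2] P. Koutris, P. Upadhyaya, M. Balazinska, B. Howe, D. Suciu. Query-based data pricing. *J. ACM*, 2015.

[3] C. Li, D. Y. Li, G. Miklau, D. Suciu. A theory of pricing private data. *ACM Trans. Database Syst.*, 2014.

[4] J. Liu et al. Dealer: an end-to-end model marketplace with differential privacy. *PVLDB*, 2021. See also arXiv:2003.13103.

[5] Y. Wu, Z. Jin, Y. Fu, J. Liu, K. Ren. Arbitrage-free data pricing. arXiv:2606.10451, 2026.

[6] L. Demanet, A. Townsend. Stable extrapolation of analytic functions. *Found. Comput. Math.*, 2019.

[7] L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. arXiv:1908.11097, 2019.

[8] Y. Grabovsky, N. Hovsepyan. Explicit power laws in analytic continuation problems via reproducing kernel Hilbert spaces. arXiv:1907.13325, 2019.

[9] C. Brezinski, M. Redivo-Zaglia, G. Rodriguez, S. Seatzu. Extrapolation techniques for ill-conditioned linear systems. *Numer. Math.*, 1998.

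[10] C. A. Micchelli, T. J. Rivlin. A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*, Plenum, 1977.

[11] K. Yu. Osipenko. *Optimal Recovery of Analytic Functions*. Nova Science, 2000.

[12] D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.

[13] G. Elfving. Optimum allocation in linear regression theory. *Ann. Math. Statist.*, 1952.

[14] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[15] J. B. Garnett. *Bounded Analytic Functions*. Academic Press, 1981.

[16] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

## A Missing Proofs

We keep the notation of Section 4, and set

$$\eta=2^{2-r}\le\varepsilon_*/256,\qquad W=\{\mu>0:|\theta(\mu)|\le2r\},\qquad\zeta(\sigma)=\ln(\sigma/\sqrt{\mu_0}).$$

Then $k_\sigma(\mu)=\operatorname{sech}(\theta(\mu)-\zeta(\sigma))$. We first record two tools. The second is Carathéodory's argument.

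**Lemma 10.**

1. *There are real functions $\varphi_j,\psi_j$ such that $|k_\sigma(\mu)-\sum_{j=1}^N\varphi_j(\mu)\psi_j(\sigma)|\le\eta$ for all $\mu\in W$ and $\sigma>0$.*
2. *Any finite linear combination of vectors in $\mathbb R^N$ can be rewritten using at most $N$ of those vectors, without increasing a given positively weighted $\ell_1$ norm of the coefficients.*

*Proof.* For real $\zeta$, the function $\operatorname{sech}(\theta-\zeta)$ is analytic in $|\operatorname{Im}\theta|\le1$, where its modulus is at most $1/\cos1<2$. Split $[-2r,2r]$ into $4r$ unit intervals. On each, keep the first $r$ Taylor terms about the midpoint. By Cauchy's estimate, the error is at most $2\sum_{j\ge r}2^{-j}=\eta$. There are $4r^2=N$ terms in total, which proves part 1.

For part 2, suppose that more than $N$ coefficients are nonzero. Their vectors are linearly dependent. Move the coefficients along a dependence, in a direction that does not increase the weighted norm, until one vanishes. Repeat as needed. □

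*Proof of Lemma 3.* No $f\in\mathcal A$ with $f(\mu_0)\ge1.01M$ satisfies all the constraints of (2). By compactness, finitely many constraints already exclude all such $f$. So some finite submenu has extremal value $M'\le1.01M$. Apply Lemma 2 to it.

Discard the points outside $W$. This changes the bias by at most

$$\sum_{t\notin W}|a_t|\le\frac{2M'}{\varepsilon_*\cosh2r}\le\frac{M'\eta}{\varepsilon_*}.$$

Next apply Lemma 10(2) to the vectors $(\varphi_j(t))_{j\le N}$ with weights $\varepsilon(t)$. We obtain coefficients $a'_t$ on at most $N$ points, with the same sums $\sum_ta_t\varphi_j(t)$ and with $\sum_t|a'_t|\varepsilon(t)\le2M'$. By Lemma 10(1), this changes the bias by at most

$$\eta\sum_t(|a_t|+|a'_t|)\le4M'\eta/\varepsilon_*.$$

The final bias is at most $(2+5/256)M'\le2.1M$. □

*Proof of Lemma 4.* We proceed in three steps.

**Step 1: a combination of ridge kernels.** We construct $g=\sum_{l=1}^Nw_lk_{\sigma_l}$ such that

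$$\sum_l|w_l|\le1,\qquad|g|\le0.35\,\varepsilon\ \text{ on }S,\qquad g(\mu_0)\ge\tfrac{19}{60}M.\tag{5}$$

Let $f$ attain (2), let $s_0=\sqrt{\mu_0}$, and put

$$\Phi(s)=\frac{f(s^2)}3\cdot\frac{4ss_0}{(s+s_0)^2}.$$

This function is bounded and analytic for $\operatorname{Re}s>0$. For $s>0$ it is real and $|\Phi(s)|\le|f(s^2)|/3$. Also, $\Phi(s_0)=M/3$.

The real part of $\Phi$ is the Poisson integral of its boundary values, and $\operatorname{Re}\Phi(i\sigma)$ is even in $\sigma$. Hence, for $\mu>0$,

$$\Phi(\sqrt\mu)=\int_0^\infty k_\sigma(\mu)\,dw(\sigma),\qquad dw(\sigma)=\frac{\operatorname{Re}\Phi(i\sigma)}{\pi\sigma}\,d\sigma.$$

The density of $w$ has modulus at most $\frac4{3\pi}\frac{s_0}{\sigma^2+s_0^2}$, so $w$ has total variation at most $2/3$. We modify $w$ three times, never increasing its total variation.

- Remove the part with $|\zeta|>r$. Its total variation is at most $\frac8{3\pi}e^{-r}\le\eta$.
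- Move the rest to a finite grid of mesh at most $\eta$ in $\zeta\in[-r,r]$. Since $\operatorname{sech}$ is 1-Lipschitz, the integral changes by at most $\eta$ for every $\mu$.
- Apply Lemma 10(2) to the vectors $(\psi_j(\sigma))_{j\le N}$, leaving at most $N$ atoms. For $\mu\in W$, the integral changes by at most $\frac43\eta$, by Lemma 10(1). For $\mu\notin W$, every kernel involved is at most $\operatorname{sech}r\le\eta$, so the same bound holds.

The resulting function $g$, padded with zero weights if needed, satisfies $|g(\mu)-\Phi(\sqrt\mu)|\le4\eta\le\varepsilon_*/60$ for all $\mu>0$. Since $\varepsilon_*\le\varepsilon$ and $\varepsilon_*\le M$, this gives (5).

**Step 2: the datasets.** Let $\Lambda=\sum_l|w_l|\in(0,1]$, and define $y,z\in\mathbb R^N$ by

$$y_l=\sqrt{\Lambda|w_l|},\qquad z_l=\operatorname{sgn}(w_l)\sqrt{|w_l|/\Lambda}.$$

Then $\|y\|\le1$, $\|z\|=1$ and $y_lz_l=w_l$. Let $m=d-N\ge d/2$. For each $e\in\{\pm m^{-1/2}\}^m$, define an isometry $V_e:\mathbb R^N\to\mathbb R^N\oplus\mathbb R^m$ by

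$$V_ev=\big(v-\langle z,v\rangle z,\ \langle z,v\rangle e\big).$$

Let $D_e$ have labels $y$ and feature matrix $\operatorname{diag}(\sigma_1,\dots,\sigma_N)V_e^T$. By (1),

$$F_{D_e}(\mu)=V_e\big(y_lk_{\sigma_l}(\mu)\big)_{l\le N}.$$

The first $N$ coordinates of this vector do not depend on $e$. The last $m$ coordinates equal $g(\mu)e$.

**Step 3: indistinguishability.** Let $e$ and $e'$ differ in exactly one coordinate. For a purchase $(\mu,x)$, the Kullback–Leibler divergence between the two outputs is

$$\frac{xd}2\cdot\frac{4g(\mu)^2}m\le0.49\,x\,\varepsilon(\mu)^2.$$

Apply the chain rule to the buyer's private randomness and first $i$ purchases, and let $i\to\infty$. The divergence between the full transcripts is at most $0.49$. By Pinsker's inequality, their total variation distance is at most $1/2$.

In the differing coordinate, the two targets are $\pm a$ with $a=g(\mu_0)/\sqrt m$. Every real $v$ satisfies $(v-a)^2+(v+a)^2\ge2a^2$. Integrate this against the minimum of the two transcript laws, which has mass at least $1/2$. The average of the two mean squared errors in this coordinate is then at least $a^2/2$.

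Averaging over $e$ and summing over the $m$ coordinates gives an average error of at least

$$\frac{g(\mu_0)^2}2\ge\frac{361}{7200}M^2\ge\frac{M^2}{20}.$$

Some $D_e$ has at least this error. □

*Proof of Lemma 7.* The map $\xi\mapsto\mu_1\cos^2\xi$ takes the strip $|\operatorname{Re}\xi|<\pi/2$ onto $\Omega$, and identifies only $\xi$ with $-\xi$. It takes the imaginary axis onto $[\mu_1,\infty)$. A point $\mu\in(0,\mu_1]$ corresponds to $\xi=(1-\omega(\mu))\pi/2$. The upper bound is thus Hadamard's three-lines theorem applied to $f(\mu_1\cos^2\xi)$ on $0\le\operatorname{Re}\xi<\pi/2$.

For the lower bound, choose $\lambda\ge0$ with $\cosh\lambda=1/\varepsilon$, and define

$$f(\mu_1\cos^2\xi)=\varepsilon\cosh(2\lambda\xi/\pi).$$

The right side is even in $\xi$, so $f$ is well defined and analytic on $\Omega$. It is real on $(0,\infty)$. Since $|\cosh z|\le\cosh(\operatorname{Re}z)$, we have $|f|\le1$ on $\Omega$ and $|f|\le\varepsilon$ on $[\mu_1,\infty)$. Finally, for $\mu\le\mu_1$ and $\omega=\omega(\mu)$,

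$$f(\mu)=\varepsilon\cosh((1-\omega)\lambda)\ge\tfrac\varepsilon2e^{(1-\omega)\lambda}\ge\tfrac\varepsilon2(\cosh\lambda)^{1-\omega}=\tfrac12\varepsilon^\omega.\qquad\square$$

*Proof of Theorem 9.* Write $u=1/\gamma\ge1$, so that $x_P=P^u$ and $N(P)=O(\log^2P)$.

**Sufficiency.** Suppose that (4) holds, and let $|\nu|>0$ be the mass of $\nu$. We approximate the potential by a finite Blaschke product, which is a classical device.

Fix $\tau\in(0,1)$. The truncated kernel $G_B=\min\{G,B\}$ is continuous on $J\times J$, and $\int G_B(\cdot,t)\,d\nu(t)$ increases to $u$ as $B\to\infty$. By Dini's theorem, some $B$ makes this integral at least $(1-\tau/2)u$ throughout $J$.

Draw $t_1,\dots,t_n$ independently from $\nu/|\nu|$, and set

$$U_n(\mu)=\frac{|\nu|}n\sum_iG(\mu,t_i).$$

By uniform continuity of $G_B$ and the law of large numbers on a finite net, the probability that $U_n\ge(1-\tau)u$ on all of $J$ tends to one. For each $\mu_0\in J$, Markov's inequality gives $U_n(\mu_0)\le(1+\tau)u(\mu_0)$ with probability at least $\tau/(1+\tau)$. So both events can be realized once $n$ exceeds a threshold that does not depend on $\mu_0$.

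For large $P$, take such points with $n=\lceil|\nu|\ln P/(2(1-\tau))\rceil$, and let

$$f(\mu)=\prod_{i=1}^n\frac{\sqrt\mu-\sqrt{t_i}}{\sqrt\mu+\sqrt{t_i}}\in\mathcal A.$$

On $J$ we have $-\ln f^2=2nU_n/|\nu|\ge u\ln P$, that is, $x_Pf^2\le1$. Therefore

$$\gamma(\mu_0)\ln\hat x_P(\mu_0)\le\frac{2n(1+\tau)}{|\nu|}\le\frac{1+\tau}{1-\tau}\ln P+\frac4{|\nu|}.$$

Thus $\beta(P)=O(P^{2\tau/(1-\tau)})$ for every $\tau$. Corollary 6.1 gives $\alpha(P)\le P^{o(1)}$.

**Necessity.** Suppose that no $c>0$ has $\alpha(P)\ge P^c$ for all large $P$. We show that (4) holds.

There are budgets $Q_j\to\infty$ with $\alpha(Q_j)\le Q_j^{1/j}$. Let $P_j=Q_j/N(Q_j)$. Then $N(P_j)P_j\le Q_j$ and $\ln P_j\sim\ln Q_j$. Fix $\mu_0\in J$. Theorem 6(1) gives

$$\big(\hat x_{P_j}(\mu_0)/9\big)^{\gamma(\mu_0)}\le Q_j^{1+1/j}.$$

Let $f_j$ attain $\hat x_{P_j}(\mu_0)$, and for large $j$ put $v_j=-2\ln|f_j|/\ln P_j$. Each $v_j$ is nonnegative and superharmonic on $\Omega$, with $v_j\ge u$ on $J$. The displayed bound then shows that $v_j(\mu_0)\to u(\mu_0)$.

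Identify $\Omega$ with the unit disc through $\mu\mapsto(\sqrt\mu-1)/(\sqrt\mu+1)$. The disc minus the segment $J$ is regular for the Dirichlet problem, since both boundary components are nondegenerate continua. So there is a continuous function $H\ge0$ on the closed disc that equals $u$ on $J$, vanishes on the circle, and is harmonic elsewhere. This function does not depend on $\mu_0$.

The minimum principle gives $v_j\ge H$. For every small circle $C$ centered at $\mu_0$,

$$H(\mu_0)=\lim_jv_j(\mu_0)\ge\liminf_j\operatorname{mean}_Cv_j\ge\operatorname{mean}_CH.$$

Since $\mu_0\in J$ was arbitrary, $H$ is superharmonic on the whole disc.

By the Riesz decomposition theorem [16], a nonnegative superharmonic function on the disc is the sum of its greatest harmonic minorant and the Green potential of its Riesz measure. Here the minorant is zero, because $H$ vanishes on the circle. The measure is supported on $J$, because $H$ is harmonic elsewhere, and it is therefore finite. By conformal invariance of the Green function, this is (4). □

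*Proof of Corollary 9.1.* By Theorem 9, it suffices to refute (4). Suppose that it holds, and let

$$H(z)=\int G(\mu^*+z,t)\,d\nu(t).$$

Near $0$, this function is nonnegative, superharmonic and symmetric about the real axis. Since $\gamma\le1$, the hypothesis gives $H(z)\ge H(0)+b|z|$ for small real $z$.

The function $v(z)=\frac2\pi\operatorname{Re}\big(iz\log(z/i)\big)$ is harmonic in the upper half-plane and extends continuously to $|z|$ on the real axis. It also satisfies $v(z)\ge\frac2\pi\operatorname{Im}z\,\ln(1/|z|)$.

On a small closed upper half-disc, consider $E=H-H(0)-\frac b2v$. It is nonnegative on the diameter. By lower semicontinuity, it is positive near the two endpoints. On the rest of the arc, $E$ is bounded below and $\operatorname{Im}z$ is bounded away from zero. So for some constant $K$, we have $E+K\operatorname{Im}z\ge0$ on the entire boundary. By the minimum principle, the same holds inside. Thus

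$$H(z)-H(0)\ge\operatorname{Im}z\Big(\frac b\pi\ln\frac1{|z|}-K\Big).$$

Together with symmetry and the bound on the real axis, this gives $H$ a strict local minimum at $0$. That is impossible for a superharmonic function. □

*Proof of Proposition 1.* Take $n\ge3$ and $a=2\sqrt{\mu_0/n}$, and let all labels be $+1$. Both datasets contain $n$ examples with feature $a/2$. The first has two more examples with feature $a$. The second has two more with features $a(1+1/n)$ and $a(1-1/n)$.

The two hinge losses agree outside the interval

$$I=\Big(\frac1{a(1+1/n)},\ \frac1{a(1-1/n)}\Big).$$

Their common slope is $-(na/2+2a)$ just to the left of $I$, and $-na/2$ just to the right. By convexity, both minimizers lie to the left of $I$ when $\mu>\mu_0(1+4/n)(1+1/n)$. Both lie to the right when $\mu<\mu_0(1-1/n)$. In either case they coincide. For large $n$, these cases cover every $\mu\notin(\mu',\mu'')$.

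At $\mu_0$ and $h=1/a$, the first objective has right derivative $-na/2+2\mu_0/a=0$, so $1/a$ is its minimizer. The second objective has derivative $-a(1-1/n)<0$ there, so its minimizer is different. □
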